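# Geometry of the Three-Anchor Source Localization Relaxation Through Circumscribed Circles

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note considers the constraint set of SLCP, a semidefinite relaxation for locating a source in the plane from range measurements. Oğuz-Ekim, Gomes, Xavier, Stošić and Oliveira showed that, for up to three anchors, relaxing this set preserves its supporting hyperplanes with nonnegative normals. We derive their result in a few lines, for all normal directions, from the fact that every triangle has a circumscribed circle. The proof involves no extreme points, ranks or dimension counts. We also give a short explicit construction for the matrix decomposition on which their proof rests. Finally, the circle argument determines what happens with more anchors: the supporting hyperplanes with nonnegative normals are preserved for all range measurements exactly when the anchors lie on a circle or a line.

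## I. Introduction

Estimating the position of a source from its distances to known anchors is a basic task in navigation and sensor networks. In the plane, and under Gaussian noise, maximum likelihood estimation reduces to an optimization over one unit-magnitude complex number per anchor. Source Localization in the Complex Plane (SLCP) replaces this nonconvex problem with a semidefinite relaxation (SDR).

The main theoretical result of Oğuz-Ekim *et al.* [1, Lemma 1] states that, for at most three anchors, the relaxed constraint set agrees with the convex hull of the original one along the relevant part of its boundary. They deduce it from the fact that every $3\times3$ complex positive semidefinite matrix with unit diagonal is a convex combination of such matrices of rank 1 [1, Lemma 2]. Their proof of that fact combines a normal form, a determinant computation, the intersecting chords theorem, and an intermediate value argument for an implicitly defined angle.

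The matrix result is older than [1]. It follows from the theory of extreme correlation matrices [2]–[5], a concise account of which is given in [6, Sec. 2]. Essentially the same argument appears in quantum information [7] and as rank reduction in semidefinite programming [8]. It is the simplest earlier proof known to us, and we use it as our benchmark. In Banach space theory the corresponding statement is that complex $\ell_\infty^3$ has the 2-summing property. This is proved in [9], both through a general criterion and by reduction to a calculus lemma, and [9] also describes a related argument of Bagchi and Misra. A recent proof by cases of the closely related Property Q appears in [10, Thm. 3.5].

Our approach starts from the standard candidate for a dual certificate, built from first-order optimality conditions [11], [12]. In [12] this matrix is shown to be positive semidefinite by estimates that require the noise to be limited. The step that we believe to be new is the observation that the certificate is nonnegative on every vector whose entries lie on a circle. With three variables, nothing more is needed.

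The contributions are the following:

1. We give a short, self-contained proof of Lemmas 1 and 2 of [1].
2. We construct the convex combination in [1, Lemma 2] explicitly, from linear and quadratic equations.
3. We determine the anchor configurations to which [1, Lemma 1] extends. The two extensions conjectured in [1] fail for every number of anchors above three.

The first item is the purpose of the note and does not depend on the other two.

Section II defines the constraint sets. Section III states the results for three anchors and compares the proof with rank reduction. Section IV treats more anchors, and Section V concludes. The proofs are in the appendices, and Appendix A alone is the complete proof of the main result.

Vectors and matrices are set in boldface. The superscripts $*$, $T$ and $H$ stand for conjugate, transpose and conjugate transpose, and $j=\sqrt{-1}$. We write $\mathbf 1$ for the all-ones vector, $\mathbf X\succeq0$ when $\mathbf X$ is Hermitian positive semidefinite, and $\operatorname{co}(\cdot)$ for the convex hull.

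## II. Problem Formulation

Let $\mathbf a\in\mathbb C^m$ hold the anchor positions and $\mathbf r\in\mathbb R^m$ the measured ranges. Put $\mathbf R=\operatorname{diag}(\mathbf r)$, $\boldsymbol\Pi=\mathbf I-\frac1m\mathbf 1\mathbf 1^T$ and $\mathbf c=\mathbf R\boldsymbol\Pi\mathbf a$. Consider the sets of matrices

$$
\mathcal A=\{\boldsymbol\theta\boldsymbol\theta^H:\boldsymbol\theta\in\mathbb C^m,\ |\theta_i|=1\},\qquad
\mathcal B=\{\boldsymbol\Phi\in\mathbb C^{m\times m}:\boldsymbol\Phi\succeq0,\ \phi_{ii}=1\},
$$

and their images under a common linear map,

$$
\mathcal S=\{(\mathbf c^H\boldsymbol\Phi\mathbf c,\ \mathbf r^T\boldsymbol\Phi\mathbf r):\boldsymbol\Phi\in\mathcal A\},\qquad
\mathcal T=\{(\mathbf c^H\boldsymbol\Phi\mathbf c,\ \mathbf r^T\boldsymbol\Phi\mathbf r):\boldsymbol\Phi\in\mathcal B\}. \tag{1}
$$

In [1] the localization problem is reduced to maximizing $2\sqrt u+v/m$ over $(u,v)\in\mathcal S$. SLCP maximizes the same function over $\mathcal T$.

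The supporting hyperplanes of $\mathcal S$ and $\mathcal T$ with outward normal $(\alpha,\beta)$ are found by maximizing $\operatorname{tr}(\mathbf Q\boldsymbol\Phi)$ over $\mathcal A$ and $\mathcal B$, respectively, where

$$
\mathbf Q=\alpha\,\mathbf c\mathbf c^H+\beta\,\mathbf r\mathbf r^T. \tag{2}
$$

The two hyperplanes therefore coincide if and only if

$$
\max_{\boldsymbol\Phi\in\mathcal B}\ \operatorname{tr}(\mathbf Q\boldsymbol\Phi)=\max_{|\theta_i|=1}\ \boldsymbol\theta^H\mathbf Q\boldsymbol\theta. \tag{3}
$$

Lemma 1 of [1] asserts (3) for $m\le3$ and the matrices (2) with $\alpha,\beta\ge0$. Lemma 2 of [1] asserts that $\mathcal B=\operatorname{co}(\mathcal A)$ for $m=3$.

## III. The Constraint Set for Three Anchors

### A. Supporting Hyperplanes

Both assertions are contained in the next statement, whose proof is in Appendix A.

**Lemma 1.** *Let $m\le3$. Then (3) holds for every Hermitian matrix $\mathbf Q$. Consequently $\mathcal B=\operatorname{co}(\mathcal A)$ and, for arbitrary $\mathbf c$ and $\mathbf r$, the sets $\mathcal S$ and $\mathcal T$ share all their supporting hyperplanes and $\mathcal T=\operatorname{co}(\mathcal S)$.*

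The idea is to view a vector in $\mathbb C^m$ as $m$ points in the plane. Rotate the phases so that $\mathbf 1$ maximizes the right-hand side of (3). The gap to the maximum is then a Hermitian form that is nonnegative when the points lie on the unit circle, and is unchanged when they are translated together. It is therefore nonnegative when the points lie on *any* circle, as three noncollinear points always do.

For comparison, the rank reduction proof [2]–[8] has four steps:

1. Pass to an optimal $\boldsymbol\Phi$ that is an extreme point of $\mathcal B$.
2. Factor it as $\mathbf V\mathbf V^H$, where $\mathbf V$ has full column rank $k$.
3. If $k\ge2$, count real dimensions ($k^2>3$) to find a nonzero Hermitian $\mathbf H$ for which $\mathbf V\mathbf H\mathbf V^H$ has zero diagonal.
4. Check that $\mathbf V(\mathbf I\pm\varepsilon\mathbf H)\mathbf V^H$ are distinct points of $\mathcal B$ for small $\varepsilon>0$, contradicting extremality.

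That proof is also short, but it works by analyzing the faces of $\mathcal B$. Our proof of (3) is direct. It uses nothing about $\mathcal B$ beyond the unit diagonal and the inequality $\operatorname{tr}(\mathbf X\mathbf Y)\ge0$ for $\mathbf X,\mathbf Y\succeq0$. It also exhibits an explicit certificate of optimality, without invoking a duality theorem.

### B. Decomposition of the SDR Solution

The proof in [1] yields slightly more than $\mathcal B=\operatorname{co}(\mathcal A)$, since it uses at most four matrices of $\mathcal A$, and two in the singular case. These are obtained there from the intermediate value theorem. Appendix B constructs them directly, which also proves $\mathcal B=\operatorname{co}(\mathcal A)$ independently of Lemma 1.

**Lemma 2.** *Let $m=3$. Every $\boldsymbol\Phi\in\mathcal B$ is a convex combination of at most four matrices of $\mathcal A$, and of at most two if $\boldsymbol\Phi$ is singular.*

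Only the construction is of interest here, as the least possible number of terms is known to be $\operatorname{rank}(\boldsymbol\Phi)$ [13]. The construction moves a single inner product within the unit disk, an idea reminiscent of work on the $2\times2$ complex Grothendieck inequality [14].

## IV. The Constraint Set for More Anchors

Oğuz-Ekim *et al.* conjecture that their Lemma 1 remains valid for at least some $m>3$, and that $\mathcal T=\operatorname{co}(\mathcal S)$. For unrestricted $\mathbf c$ and $\mathbf r$, a counterexample with $m=4$ can already be extracted from [9, Example 2.3]. For the vectors that arise in localization, the deciding factor is the placement of the anchors, as we show in Appendix C.

**Lemma 3.** *Fix any number of anchors, and let $\mathbf c=\mathbf R\boldsymbol\Pi\mathbf a$.*

*(a) If the anchors lie on a circle or a line, then for all ranges $\mathcal S$ and $\mathcal T$ share their supporting hyperplanes with normals $\alpha,\beta\ge0$.*

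*(b) Otherwise, for any $x\in\mathbb C$ and $h>0$, the ranges $r_i=\sqrt{|x-a_i|^2+h^2}$ give different supporting hyperplanes for some normal with $\alpha,\beta>0$. In particular, $\mathcal T\neq\operatorname{co}(\mathcal S)$.*

The four corners of a rectangle fall under (a), whereas the vertices of a triangle together with an interior point fall under (b). As $h\to0$ the ranges in (b) approach the exact ranges of a source at $x$, so the failure occurs with arbitrarily small noise.

These statements concern linear objectives. The SLCP objective is nonlinear, so they do not by themselves decide whether a given SLCP instance has a rank-1 solution.

## V. Conclusion

We have reduced the three-anchor result of [1] to the existence of a circle through three noncollinear points. This explains the threshold $m=3$ and removes the need to decompose or perturb the relaxed matrix. The same reasoning covers any number of anchors on a common circle or line, and these are the only configurations for which the result holds for all ranges.

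## Appendix A. Proof of Lemma 1

Since $\mathcal A\subset\mathcal B$, only the inequality $\le$ in (3) needs proof. Let $\hat{\boldsymbol\theta}$ maximize the right-hand side, and put $\boldsymbol\Theta=\operatorname{diag}(\hat{\boldsymbol\theta})$. Conjugation by $\boldsymbol\Theta$ maps each of $\mathcal A$ and $\mathcal B$ onto itself. Replacing $\mathbf Q$ with $\boldsymbol\Theta^H\mathbf Q\boldsymbol\Theta$, we may thus assume that $\hat{\boldsymbol\theta}=\mathbf 1$.

When all entries but $\theta_i$ are held at $1$, the objective is a constant plus $2\operatorname{Re}\big(\theta_i^*\sum_{k\ne i}q_{ik}\big)$. It is largest at $\theta_i=1$, so $\sum_{k\ne i}q_{ik}$ is real and nonnegative. Hence the diagonal matrix of row sums $\mathbf D=\operatorname{diag}(\mathbf Q\mathbf 1)$ is real. The matrix $\mathbf L=\mathbf D-\mathbf Q$ is therefore Hermitian, and

$$
\mathbf L\mathbf 1=\mathbf 0,\qquad
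\operatorname{tr}(\mathbf L\boldsymbol\Phi)=\mathbf 1^T\mathbf Q\mathbf 1-\operatorname{tr}(\mathbf Q\boldsymbol\Phi)\quad\text{for all }\boldsymbol\Phi\in\mathcal B. \tag{4}
$$

Taking $\boldsymbol\Phi=\boldsymbol\theta\boldsymbol\theta^H$ and using the optimality of $\mathbf 1$, we get $\boldsymbol\theta^H\mathbf L\boldsymbol\theta\ge0$ whenever all $|\theta_i|=1$.

Suppose that the entries of $\mathbf z\in\mathbb C^m$ lie on a circle with center $b$ and radius $\rho$. Then $\mathbf z=b\mathbf 1+\rho\boldsymbol\theta$ with $|\theta_i|=1$, and $\mathbf L\mathbf 1=\mathbf 0$ gives

$$
\mathbf z^H\mathbf L\mathbf z=\rho^2\,\boldsymbol\theta^H\mathbf L\boldsymbol\theta\ge0. \tag{5}
$$

We now use $m\le3$. Any three or fewer points lie on a circle, after an arbitrarily small perturbation if they are collinear. By continuity, $\mathbf z^H\mathbf L\mathbf z\ge0$ for every $\mathbf z$, that is, $\mathbf L\succeq0$. Thus $\operatorname{tr}(\mathbf L\boldsymbol\Phi)\ge0$ for all $\boldsymbol\Phi\in\mathcal B$, and (4) gives $\operatorname{tr}(\mathbf Q\boldsymbol\Phi)\le\mathbf 1^T\mathbf Q\mathbf 1$. This proves (3), and with it the claim about supporting hyperplanes.

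Finally, $\mathcal B$ and $\operatorname{co}(\mathcal A)$ are compact convex sets of Hermitian matrices. By (3), every real linear functional has the same maximum on both, so they are equal. Applying the linear map in (1) gives $\mathcal T=\operatorname{co}(\mathcal S)$. ∎

## Appendix B. Proof of Lemma 2

Write $\boldsymbol\Phi$ as a Gram matrix of unit vectors, $\phi_{ik}=\mathbf w_k^H\mathbf w_i$. Let $p\mathbf w_1+q\mathbf w_2$ be the orthogonal projection of $\mathbf w_3$ onto the span of $\mathbf w_1$ and $\mathbf w_2$, and let $\rho\le1$ be its norm. Then

$$
\phi_{31}=p+q\phi_{21},\qquad \phi_{32}=p\phi_{21}^*+q,\qquad
\rho^2=|p|^2+|q|^2+2\operatorname{Re}(p^*q\,\phi_{21}). \tag{6}
$$

The point $\phi_{21}$ lies in the closed unit disk. Draw a line through it along which $\zeta\mapsto\operatorname{Re}(p^*q\,\zeta)$ is constant. This expresses $\phi_{21}$ as a convex combination $\lambda_1\omega_1+\lambda_2\omega_2$ of the points where the line meets the unit circle. If $|\phi_{21}|=1$, take $\omega_1=\omega_2=\phi_{21}$.

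Put $\tau_k=p+q\omega_k$, so that $\tau_k\omega_k^*=p\omega_k^*+q$. By (6) and the choice of line, $|\tau_k|=\rho$ and

$$
(\phi_{21},\ \phi_{31},\ \phi_{32})=\sum_{k=1}^2\lambda_k\,(\omega_k,\ \tau_k,\ \tau_k\omega_k^*). \tag{7}
$$

Each $\tau_k=\rho e^{j\psi_k}$ is the midpoint of the unit-magnitude numbers $\tau_k^\pm=e^{j(\psi_k\pm\arccos\rho)}$. With $\boldsymbol\theta_k^\pm=[\,1\ \ \omega_k\ \ \tau_k^\pm\,]^T$ we obtain

$$
\boldsymbol\Phi=\sum_{k=1}^2\sum_{\pm}\frac{\lambda_k}{2}\,\boldsymbol\theta_k^\pm(\boldsymbol\theta_k^\pm)^H,
$$

because both sides are Hermitian with unit diagonal and, by (7), agree below the diagonal.

If $\boldsymbol\Phi$ is singular, then either $\mathbf w_1$ and $\mathbf w_2$ are parallel, so that $\omega_1=\omega_2$, or $\mathbf w_3$ lies in their span, so that $\rho=1$ and $\tau_k^+=\tau_k^-$. In either case two terms suffice. ∎

## Appendix C. Proof of Lemma 3

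*Part (a).* The matrix $\mathbf Q$ in (2) is positive semidefinite, and we may assume that it is nonzero. If $q_{ii}=0$, then row and column $i$ vanish, and deleting them changes neither side of (3). So assume that all $q_{ii}>0$.

The argument of Appendix A up to (5) is valid for every $m$. It gives $d_{ii}\ge q_{ii}>0$, and by (4) it suffices to show that $\mathbf L\succeq0$. Finitely many collinear points are a limit of points on a circle, so the inequality $\mathbf z^H\mathbf L\mathbf z\ge0$ also holds when the entries of $\mathbf z$ lie on a line.

Suppose that $\mathbf L=\mathbf D-\mathbf Q$ is not positive semidefinite. Then $\mathbf D^{-1/2}\mathbf Q\mathbf D^{-1/2}$ has an eigenvalue $\mu>1$, so there is $\mathbf z\ne\mathbf 0$ with

$$
\mathbf Q\mathbf z=\mu\mathbf D\mathbf z,\qquad \mathbf z^H\mathbf L\mathbf z=(1-\mu)\,\mathbf z^H\mathbf D\mathbf z<0. \tag{8}
$$

Both $\mathbf c$ and $\mathbf r$ lie in the span of $\mathbf R\mathbf 1$ and $\mathbf R\mathbf a$. After the phase rotation of Appendix A, every vector in the range of $\mathbf Q$ therefore has entries $\hat\theta_i^*r_i(\gamma+\delta a_i)$ for some $\gamma,\delta\in\mathbb C$, where $\hat{\boldsymbol\theta}$ is the original maximizer. Applying this to $\mathbf Q\mathbf z/\mu$ and to $\mathbf Q\mathbf 1$ yields

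$$
z_i=\frac{(\mathbf Q\mathbf z)_i}{\mu\,(\mathbf Q\mathbf 1)_i}=\frac{\gamma+\delta a_i}{\gamma'+\delta' a_i},
$$

where the denominators are nonzero because $d_{ii}>0$. A map of this form is either constant or a Möbius transformation, and the latter sends circles and lines to circles and lines. The entries of $\mathbf z$ thus lie on a circle or a line, which contradicts (8).

*Part (b).* We adapt the projection argument of [9, Example 2.3]. The anchors are not all equal, so $\boldsymbol\Pi\mathbf a\ne\mathbf 0$. Choose $\alpha=\|\boldsymbol\Pi\mathbf a\|^{-2}$ and $\beta=1/m$. Then $\mathbf Q=\mathbf R\mathbf P\mathbf R$, where $\mathbf P$ is the orthogonal projector onto the span of $\mathbf 1$ and $\mathbf a$.

The positive semidefinite matrix

$$
\mathbf M=(\mathbf a-x\mathbf 1)(\mathbf a-x\mathbf 1)^H+h^2\,\mathbf 1\mathbf 1^T
$$

has diagonal entries $r_i^2$ and satisfies $\mathbf P\mathbf M=\mathbf M$. Hence $\boldsymbol\Phi=\mathbf R^{-1}\mathbf M\mathbf R^{-1}$ belongs to $\mathcal B$, and $\operatorname{tr}(\mathbf Q\boldsymbol\Phi)=\operatorname{tr}(\mathbf M)=\|\mathbf r\|^2$.

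On the other hand, for $|\theta_i|=1$ we have $\boldsymbol\theta^H\mathbf Q\boldsymbol\theta=\|\mathbf P\mathbf R\boldsymbol\theta\|^2\le\|\mathbf r\|^2$. If (3) held, some $\boldsymbol\theta$ would attain equality, so that $r_i\theta_i=\gamma+\delta a_i$ for some $\gamma,\delta\in\mathbb C$ and all $i$. Every anchor would then be a zero of

$$
f(\zeta)=|\zeta-x|^2+h^2-|\gamma+\delta\zeta|^2 .
$$

This function is a real linear combination of $|\zeta|^2$, $\operatorname{Re}\zeta$, $\operatorname{Im}\zeta$ and $1$. It is not identically zero, being positive at $-\gamma/\delta$ if $\delta\ne0$ and unbounded if $\delta=0$. Its zeros therefore lie on a circle or a line, contrary to the hypothesis. ∎
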